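\documentclass[runningheads]{llncs}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\begin{document}

\title{Approximate Core Allocations for\\ Edge Cover Games via Hall's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Edge Cover Games via Hall's Theorem}
\institute{}

\maketitle

\begin{abstract}
We revisit the approximate core of edge cover games, which are played on graphs with non-negative edge weights and no isolated vertices.
Lu, Xiao and Fang showed that if the shortest odd cycle has length $\ell$, then an allocation in the $\frac{\ell}{\ell+1}$-core exists and can be found in polynomial time.
No larger ratio holds for all such graphs.
We give a short proof of this theorem from Hall's marriage theorem, without half-integral solutions, the edge cover polytope or linear programming duality.
The same argument gives the best ratio over all weights on a fixed graph: $\ell$ has to be replaced by the length of a shortest odd cycle whose deletion leaves no isolated vertex, and the ratio is $1$ if there is no such cycle.
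This corrects the claim that $\frac{\ell}{\ell+1}$ is best possible on each individual graph.
\keywords{Edge cover game \and approximate core \and Hall's theorem \and integrality gap.}
\end{abstract}

\section{Introduction}\label{sec:intro}

Cooperative game theory asks how agents who act together should share their joint cost.
An allocation is stable if no group of agents is charged more than it would pay alone, and the stable allocations that recover the whole cost form the core.
Many games have an empty core.
The approximate core, studied by Faigle and Kern~\cite{FK93}, keeps stability but recovers only a fraction $\alpha$ of the cost.
One then looks for the largest $\alpha$ that can be guaranteed.

Edge cover games go back to Deng, Ibaraki and Nagamochi~\cite{DIN99}, who related the core to the linear relaxation of the edge cover problem.
Lu, Xiao and Fang~\cite{LXF23} obtained the ratio $\frac{\ell}{\ell+1}$ for graphs whose shortest odd cycle has length $\ell$, and hence $\frac34$ in general.
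They construct an optimal half-integral edge cover from a doubled bipartite graph and modify it until its fractional edges form disjoint odd cycles.
They then bound the integrality gap using the odd set description of the edge cover polytope and a lemma of Carr and Vempala, and pass to allocations by duality.

For matching games, Vazirani~\cite{Vaz22} rounds the odd cycles of a half-integral optimum directly.
His argument can be adapted to edge covers, where it makes the odd set constraints unnecessary.
This is the shortest earlier route we know of.
It still needs strong duality and a structure theorem for optimal fractional edge covers, such as \cite[Lemmas~1--3]{LXF23} or the description of extreme points in~\cite{OA23}.

In this work, we prove the theorem of Lu, Xiao and Fang without considering fractional edge covers at all.
We charge the players as much as possible, subject only to the constraints of single players and adjacent pairs.
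One perturbation shows that the tight constraints satisfy Hall's condition.
This gives a permutation of the players, and the bound is read off from its orbits.
The orbits of a permutation are disjoint cycles to begin with, so no structure theorem is needed.

The ingredients are classical.
Deriving Hall's condition on tight edges from optimality is Egerv\'ary's argument for bipartite matching~\cite{Ege31}, and the use of permutations to span a general graph by edges and cycles goes back to Tutte~\cite{Tut53}.
Pricing a single vertex at its cheapest edge comes from the standard reduction of edge cover to matching~\cite{Sch03}.
Our treatment of an odd orbit is the covering analogue of the rounding in~\cite{Vaz22}.
Our contribution is to apply these ideas directly to the constraints of the game, where they replace the whole polyhedral analysis.

The optimality of the ratio needs some care.
It is best possible over the class of graphs with a given $\ell$, and we prove this.
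For an individual graph, however, the optimality claim and the integrality gap formula in~\cite{LXF23} can fail, for instance on a triangle with a pendant edge.
A few more lines of our argument give the correct values for every graph without isolated vertices.
The condition on odd cycles that appears here is the one used by Ding, Feng and Zang~\cite{DFZ08} to characterize when the relaxation is integral.

Section~\ref{sec:pre} fixes the notation and states the results we quote.
Section~\ref{sec:main} contains the proofs, and Section~\ref{sec:conclusion} closes with some remarks.

\section{Preliminaries}\label{sec:pre}

Throughout, $G=(V,E)$ is a finite simple graph without isolated vertices, and $w\in\mathbb{R}_+^E$ is a weight vector, taken to be rational in statements about running time.
The set of edges at a vertex $v$ is $\delta(v)$.
If $G$ is non-bipartite, $\ell(G)$ is the length of its shortest odd cycle.
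We write $1_S$ for the indicator vector of a set $S$, and $a(S)=\sum_{i\in S}a_i$ for a vector $a$.

In the \emph{edge cover game} $\Gamma_G(V,c)$, the players are the vertices, and a coalition $S\subseteq V$ has cost\footnote{Thus edges leaving $S$ may be used, and only the vertices of $S$ have to be covered. This is the definition stated in words in \cite[Section~2]{LXF23} and used in the proofs there.}
\[
c(S)=\min\{w(K): K\subseteq E,\ K\cap\delta(v)\neq\emptyset\text{ for all }v\in S\}.
\]
The function $c$ is non-negative and monotone.
It is also subadditive: $c(S\cup T)\le c(S)+c(T)$ for all $S,T\subseteq V$.
For $v\in V$ and $uv\in E$ we have
\begin{equation}\label{eq:small}
c(\{v\})=\min_{e\in\delta(v)}w_e,
\qquad
c(\{u,v\})=\min\bigl\{w_{uv},\,c(\{u\})+c(\{v\})\bigr\}.
\end{equation}

A vector $a\in\mathbb{R}^V$ has the \emph{core property} if $a\ge0$ and $a(S)\le c(S)$ for all $S\subseteq V$.
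For $0\le\alpha\le1$, the \emph{$\alpha$-core} consists of the vectors $a$ that have the core property and satisfy $a(V)\ge\alpha c(V)$.
The $1$-core is the \emph{core}.

A feasible linear program with bounded objective has an optimal solution, and for rational data one can be found in polynomial time~\cite{Kha79}.
The only other result we use is the marriage theorem.

\medskip
\noindent\textbf{Hall's theorem~\cite{Hal35}.}
\emph{Let $V$ be a finite set, and let $T_u\subseteq V$ for each $u\in V$.
If $|\bigcup_{u\in S}T_u|\ge|S|$ for all $S\subseteq V$, then there is a permutation $\sigma$ of $V$ with $\sigma(u)\in T_u$ for all $u\in V$.}

\section{The approximate core of edge cover games}\label{sec:main}

We proceed in three steps.
Subsection~\ref{sec:perm} computes an allocation and attaches a permutation to it.
Subsection~\ref{sec:orbits} bounds the cost of each orbit, which completes the proof of the main theorem.
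Subsection~\ref{sec:fixed} is a supplement that determines the best ratio and the integrality gap of a fixed graph.

\subsection{Computing an allocation}\label{sec:perm}

Consider the following linear program, in which the variables have no sign constraints:
\begin{equation}\label{lp}
\begin{aligned}
\text{maximize}\quad & a(V)\\
\text{subject to}\quad & a(\{u,v\})\le c(\{u,v\}) \qquad \text{whenever } uv\in E \text{ or } u=v.
\end{aligned}
\end{equation}
For $u=v$ the constraint reads $a_v\le c(\{v\})$.
Hence the objective is bounded, and the zero vector is feasible.
Fix an optimal solution $a$.
By~\eqref{eq:small}, it can be computed in polynomial time.
Call a coalition $\{u,v\}$ in~\eqref{lp}, possibly a singleton, \emph{tight} if $a$ satisfies its constraint with equality.

\begin{lemma}\label{lem:perm}
There is a permutation $\sigma$ of $V$ such that $\{v,\sigma(v)\}$ is tight for every $v\in V$.
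\end{lemma}

\begin{proof}
Given $S\subseteq V$, let $T=\{v:\{u,v\}\text{ is tight for some }u\in S\}$ and $d=1_S-1_T$.
If $\{u,v\}$ is tight, then $1_S(u)\le 1_T(v)$ and $1_S(v)\le 1_T(u)$, so $d(\{u,v\})\le0$.
Hence $a+\varepsilon d$ is feasible for small $\varepsilon>0$.
Since $a$ is optimal, $|S|-|T|=d(V)\le0$, and Hall's theorem applies.
\qed
\end{proof}

We fix such a permutation $\sigma$.

\begin{lemma}\label{lem:core}
The vector $a$ has the core property.
\end{lemma}

\begin{proof}
Let $v\in V$ and $u=\sigma(v)$.
If $u=v$, then $a_v=c(\{v\})\ge0$.
Otherwise $a_v=c(\{u,v\})-a_u\ge c(\{u\})-a_u\ge0$.
Thus $a\ge0$.
If $K$ is a cheapest edge set covering $S\subseteq V$, then~\eqref{lp} and~\eqref{eq:small} give
$a(S)\le\sum_{uv\in K}(a_u+a_v)\le w(K)=c(S)$.
\qed
\end{proof}

\subsection{Bounding the cost of the grand coalition}\label{sec:orbits}

The orbits of $\sigma$ partition $V$, so we compare $c$ with $a$ one orbit at a time.

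\begin{lemma}\label{lem:orbit}
Let $O$ be an orbit of $\sigma$.
If $|O|$ is even or equal to $1$, then $c(O)\le a(O)$.
Otherwise $O$ is the vertex set of an odd cycle of $G$, and
\[
c(O)\le a(O)+\min_{v\in O}a_v\le\Bigl(1+\frac1{|O|}\Bigr)a(O).
\]
\end{lemma}

\begin{proof}
An orbit of size $1$ is a tight coalition, so let $k=|O|\ge2$.
Choose $v_1\in O$ with the least value of $a$, and put $v_{i+1}=\sigma(v_i)$.
Then $v_{k+1}=v_1$, and each $v_iv_{i+1}$ is an edge of $G$.
Take the tight pairs $\{v_i,v_{i+1}\}$ with $i$ odd and $1\le i\le k$.
Each vertex of $O$ lies in exactly one of them, except that $v_1$ lies in two when $k$ is odd.
Their costs therefore sum to $a(O)$ for even $k$, and to $a(O)+a_{v_1}$ for odd $k$.
The claim follows from subadditivity and $a_{v_1}\le a(O)/k$.
\qed
\end{proof}

We can now prove the main theorem of Lu, Xiao and Fang~\cite[Theorem~2]{LXF23}.

\begin{theorem}\label{thm:main}
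Let $G$ be a non-bipartite graph without isolated vertices, and let $\ell=\ell(G)$.
For all non-negative weights, the $\frac{\ell}{\ell+1}$-core of $\Gamma_G(V,c)$ is non-empty, and an allocation in it can be computed in polynomial time.
Moreover, for each odd $\ell\ge3$, no larger ratio guarantees a non-empty approximate core for all games with $\ell(G)=\ell$.
\end{theorem}

\begin{proof}
Every odd cycle has at least $\ell$ vertices.
Summing the bounds of Lemma~\ref{lem:orbit} over all orbits gives
\[
c(V)\le\sum_O c(O)\le\Bigl(1+\frac1\ell\Bigr)a(V).
\]
By Lemma~\ref{lem:core}, the optimal solution $a$ of~\eqref{lp} thus lies in the $\frac{\ell}{\ell+1}$-core.

For the last claim, take the cycle of length $\ell$ with unit weights, where $c(V)=\frac{\ell+1}2$.
Any vector $b$ with the core property has $2b(V)=\sum_{uv\in E}(b_u+b_v)\le\ell$, so $b(V)\le\frac{\ell}{\ell+1}c(V)$.
\qed
\end{proof}

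If $G$ is bipartite, only the first case of Lemma~\ref{lem:orbit} occurs, and the same sum shows that $a$ lies in the core.
Otherwise $\ell(G)\ge3$.
This gives the uniform bound.

\begin{corollary}
For every graph without isolated vertices and all non-negative weights, an allocation in the $\frac34$-core of $\Gamma_G(V,c)$ exists and can be computed in polynomial time.
\end{corollary}

\subsection{Characterizing the best ratio of a fixed graph}\label{sec:fixed}

We now fix $G$ and let only the weights vary.
Let $\alpha(G)$ be the largest $\alpha\le1$ such that the $\alpha$-core is non-empty for all $w\ge0$.
A \emph{fractional edge cover} is a vector $x\in\mathbb{R}_+^E$ with $x(\delta(v))\ge1$ for all $v\in V$.
The \emph{integrality gap} $\rho(G)$ is the least $\rho\ge1$ such that $c(V)\le\rho\sum_e w_ex_e$ for all $w\ge0$ and all fractional edge covers $x$.

Call an odd cycle \emph{removable} if deleting its vertices from $G$ leaves no isolated vertex.
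This includes the case where no vertex is left.
Let $\lambda(G)$ be the length of a shortest removable odd cycle.
If there is none, put $\lambda(G)=\infty$ and $1/\lambda(G)=0$.

\begin{theorem}\label{thm:fixed}
Every graph $G$ without isolated vertices satisfies
\[
\frac1{\alpha(G)}=\rho(G)=1+\frac1{\lambda(G)}.
\]
For all non-negative weights, every optimal solution of~\eqref{lp} lies in the $\alpha(G)$-core.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda(G)$ and $r=1+1/\lambda$.
Suppose that an orbit $O$ is the vertex set of an odd cycle that is not removable.
Then some $u\notin O$ has all its neighbors in $O$.
Since $\sigma(u)\notin O$, we must have $\sigma(u)=u$.
Hence $a_u=c(\{u\})=w_{uv}$ for some $v\in O$, and $a_u+a_v\le w_{uv}$ forces $a_v=0$.
Lemma~\ref{lem:orbit} now gives $c(O)\le a(O)$ for such an orbit, and $c(O)\le r\,a(O)$ for every other orbit.
Thus $c(V)\le r\,a(V)$, and $a$ lies in the $\frac1r$-core.
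Every fractional edge cover $x$ satisfies
\[
a(V)\le\sum_{uv\in E}(a_u+a_v)x_{uv}\le\sum_{e\in E}w_ex_e,
\]
so also $\rho(G)\le r$.
If $\lambda=\infty$, we are done.

Otherwise, let $C$ be a removable odd cycle of length $\lambda$, with vertex set $U$.
Give weight $1$ to the edges meeting $U$ and weight $0$ to the others.
Then $c(V)\ge\frac{\lambda+1}2=r\cdot\frac\lambda2$, and $c(V\setminus U)=0$ because $C$ is removable.
A vector $b$ with the core property therefore vanishes outside $U$, and summing $b_u+b_v\le1$ over the edges of $C$ gives $b(V)\le\frac\lambda2$.
Hence $\alpha(G)\le\frac1r$.
Finally, put $x_e=\frac12$ on $C$, $x_e=1$ on the edges disjoint from $U$, and $x_e=0$ elsewhere.
This is a fractional edge cover of weight $\frac\lambda2$, so $\rho(G)\ge r$.
\qed
\end{proof}

\begin{remark}
Theorem~1 of~\cite{LXF23} asserts that $\rho(G)=1+1/\ell(G)$ for every non-bipartite graph.
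The last sentence of Theorem~2 there, read for a fixed graph, asserts that $\alpha(G)=\ell(G)/(\ell(G)+1)$.
By our Theorem~\ref{thm:fixed}, these equalities hold exactly when some shortest odd cycle is removable.
They fail for $K_4$ and for a triangle with a pendant edge.
Both graphs have $\ell=3$ and $\lambda=\infty$, so their games always have a non-empty core.
The lower bound in~\cite{LXF23} gives weight $0$ to all edges off a shortest odd cycle, and overlooks that these edges may cover vertices of the cycle.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the approximate core theorem for edge cover games from one application of Hall's theorem to the tight coalitions of size at most two.
Cost is lost only on odd orbits of size at least three, and each of them loses at most its smallest share.
The permutation is needed only in the analysis.
The algorithm just solves~\eqref{lp}, and it attains the best ratio of the given graph without computing $\ell(G)$ or $\lambda(G)$.

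A natural next step is to look for a similar argument when each vertex has to be covered several times, with a flow in place of the permutation.

\end{document}
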